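\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RLCT}{{\rm RLCT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Real-Variable Proofs of Lin's Theorems\\ on Learning Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin identified the learning coefficient of a discrete statistical model with half the real log canonical threshold of a fiber ideal, and computed the thresholds of nondegenerate ideals from Newton polyhedra. We give short proofs of both theorems, including multiplicities, by estimating zeta integrals on the real axis. The first theorem follows from a finite covering. The second follows from an orthogonal projection and a pair of exponential integrals. Neither proof uses resolution of singularities, toric varieties or a subdivision of the normal fan.

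\noindent{\bf Keywords:} learning coefficient, real log canonical threshold, zeta function, Newton polyhedron
\end{abstract}

\section{Introduction}

In Bayesian model selection, the penalty attached to a singular model is governed by its learning coefficient. Watanabe \cite{W} described this number as the first pole of a zeta function built from the Kullback-Leibler distance. Lin \cite{Lin} made the description easier to use by replacing the distance with an ideal, and the ideal, in favorable cases, with a polyhedron. The purpose of this paper is to prove Lin's two theorems by elementary inequalities.

Let $\Omega\subset\R^d$ be a compact semianalytic set, and let $p=(p_1,\ldots,p_k)$ be a real analytic map from $\Omega$ to the probability simplex $\Delta_{k-1}$. Fix a distribution $q\in p(\Omega)$ with positive entries. The prior density is $|\varphi|$, where $\varphi=\varphi_a\varphi_s$ with $\varphi_a$ real analytic and $\varphi_s$ smooth and positive. For a function $F\geq0$ on a set $X\subset\Omega$, consider
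\begin{equation}\label{eq:zeta}
\zeta_X(z;F,\varphi)=\int_X F(\omega)^{-z}\,|\varphi(\omega)|\,d\omega .
\end{equation}
The \emph{real log canonical threshold} $\RLCT_X(F;\varphi)=(\lambda,\theta)$ consists of the smallest pole of the meromorphic continuation of \eqref{eq:zeta} and the order of that pole. If there is no pole, then $\lambda=\infty$ and $\theta$ is ignored. One pair is smaller than another if it has a smaller $\lambda$, or the same $\lambda$ and a larger $\theta$. For an ideal $I=\langle f_1,\ldots,f_r\rangle$ of functions analytic on $\Omega$, one puts
$$
\RLCT_X(I;\varphi)=\RLCT_X(|f|;\varphi),\qquad |f|=(f_1^2+\cdots+f_r^2)^{1/2}.
$$
The \emph{learning coefficient} of the model at $q$ and its \emph{multiplicity} are the two entries of $\RLCT_\Omega(K;\varphi)$, where $K=\sum_i q_i\log(q_i/p_i)$.

\begin{thm}[Lin {\cite[Theorem 1.2]{Lin}}]\label{thm:fiber}
Let $(\lambda,\theta)=\RLCT_\Omega(K;\varphi)$.
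\begin{enumerate}
\item[a.] Suppose $K$ is the Kullback-Leibler distance above. Put $\cV=p^{-1}(q)$ and $I=\langle p_1-q_1,\ldots,p_k-q_k\rangle$. For every choice of neighborhoods $\Omega_x$ in $\Omega$ of the points $x\in\cV$,
$$
(2\lambda,\theta)=\min_{x\in\cV}\,\RLCT_{\Omega_x}(I;\varphi_a).
$$
\item[b.] Suppose instead that $K,f_1,\ldots,f_r$ are any real analytic functions with $c_1|f|^2\leq K\leq c_2|f|^2$ on $\Omega$, where $c_1,c_2>0$. Then
$$
(2\lambda,\theta)=\RLCT_\Omega(\langle f_1,\ldots,f_r\rangle;\varphi_a).
$$
\end{enumerate}
\end{thm}

Lin states part (a) for sufficiently small neighborhoods. To localize the threshold and remove $\varphi_s$, he simultaneously resolves the function, the prior and the boundary of $\Omega$, and then uses partitions of unity and the poles of monomial integrals. A comparison principle quoted from \cite{W} and a Taylor estimate for $K$ finish his proof. We keep only the Taylor estimate. By a classical argument of Landau, the pair $(\lambda,\theta)$ records where and how fast the positive integral \eqref{eq:zeta} blows up as $z$ increases through real values. Localization, comparison and removal of $\varphi_s$ then become inequalities between positive integrals.

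That the continuation exists for analytic data is a separate theorem, going back to Atiyah \cite{At} and Bernstein--Gelfand \cite{BG}. It gives meaning to the word ``pole'' in the definition, and we neither reprove it nor use it. We define the threshold by growth on the real axis, show that this agrees with the definition by poles whenever the latter applies, and prove both theorems for the wider definition.

The second theorem evaluates local thresholds. The polyhedral terms in its statement are recalled in Section~\ref{sec:newton}.

\begin{thm}[Lin {\cite[Theorem 1.3]{Lin}}]\label{thm:newton}
Suppose $0$ is an interior point of $\Omega$, and $I$ is a finitely generated ideal of analytic functions on $\Omega$ with nonzero germ at $0$. For $\tau\in\N^d$, let $l_\tau$ and $\theta_\tau$ be the $\tau$-distance and multiplicity of its Newton polyhedron. Then all sufficiently small neighborhoods $\Omega_0$ of $0$ satisfy
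$$
\RLCT_{\Omega_0}(I;\omega^\tau)\leq(1/l_\tau,\theta_\tau),
$$
with equality if $I$ is sos-nondegenerate, and in particular if $I$ is monomial.
\end{thm}

Lin derives this from Varchenko's toric desingularization \cite{V}. Several authors have obtained related estimates by analytic methods. Greenblatt \cite{Gr}, who also treats many degenerate functions, cuts a neighborhood of the origin into regions indexed by faces and applies fractional monomial maps to them. Gilula \cite{Gil} bounds oscillatory integrals using a recursively chosen hierarchy of constants and a dyadic decomposition. Closest in outline to our proof is the work of Ha and Tran \cite{HT} on large sublevel sets of polynomial maps. They compare the map with its monomials by quoting Mikhailov and Gindikin \cite{M,Gin}, and quote Dinh Dung \cite{D} for the monomial case.

Thus the plan of reducing to monomials is not new. Our contribution is a short direct proof of each of its two steps. In Lemma~\ref{lem:compare}, a single orthogonal projection produces both a compact face and a zero of its face polynomial. In Lemma~\ref{lem:monomial}, splitting the variables along one face gives the threshold and its multiplicity together, with no decomposition into cones.

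Section~\ref{sec:zeta} describes thresholds on the real axis. Sections~\ref{sec:rlct} and~\ref{sec:newton} prove Theorems~\ref{thm:fiber} and~\ref{thm:newton}. Section~\ref{sec:app} is an illustration, in which we recover the learning coefficients of the mixture model studied in \cite{Lin}.

As for notation, $F\asymp G$ means that $cG\leq F\leq CG$ for some constants $c,C>0$. All neighborhoods are measurable, and $\N$ contains $0$. We write $\one=(1,\ldots,1)$ and $\R^*=\R\setminus\{0\}$. Inequalities between vectors, and expressions such as $\sigma e^{-u}$ with $\sigma,u\in\R^d$, are read coordinatewise.

\section{Zeta Functions on the Real Axis}\label{sec:zeta}

We begin by describing the threshold without analytic continuation. Here $X\subset\R^d$ is any bounded measurable set, $F:X\to[0,\infty]$ is measurable, and $\varphi$ is bounded and measurable. Points where $F$ is $0$ or $\infty$ are omitted from the integral \eqref{eq:zeta}.

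Let $\zeta:(0,\infty)\to[0,\infty]$ be such an integral, or a finite sum of them. Define $R(\zeta)=(\lambda,\theta)$ by
\begin{align*}
\lambda&=\sup\,\{z>0:\zeta(z)<\infty\},\\
\theta&=\inf\,\{t\geq0:(\lambda-z)^t\zeta(z)\text{ stays bounded as }z\uparrow\lambda\}.
\end{align*}
Here $\sup\emptyset=0$ and $\inf\emptyset=\infty$, and $\theta$ is ignored if $\lambda$ is $0$ or $\infty$. Since $F^{-y}\leq1+F^{-z}$ for $0<y\leq z$, the function $\zeta$ is bounded on $(0,z]$ for each $z<\lambda$.

\begin{lem}\label{lem:rules}
Let $\zeta_1,\zeta_2$ be as above.
\begin{enumerate}
\item[a.] If $\zeta_1(z)\leq C^{1+z}\zeta_2(z)$ for all $z>0$, then $R(\zeta_1)\geq R(\zeta_2)$.
\item[b.] $R(\zeta_1+\zeta_2)=\min\{R(\zeta_1),R(\zeta_2)\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $R(\zeta_i)=(\lambda_i,\theta_i)$. In (a), the definitions give $\lambda_1\geq\lambda_2$, and $\theta_1\leq\theta_2$ if $\lambda_1=\lambda_2$. In (b), if $\lambda_1<\lambda_2$, then $\zeta_2$ is bounded near $\lambda_1$, so the sum has the pair $(\lambda_1,\theta_1)$. If $\lambda_1=\lambda_2$, it has the pair $(\lambda_1,\max\{\theta_1,\theta_2\})$, because a sum of non-negative terms is bounded exactly when each term is.
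\end{proof}

The next lemma is Landau's theorem on transforms of positive measures \cite[Chapter II, \S5]{Wi}. We include the usual proof.

\begin{lem}\label{lem:landau}
Suppose that, for some $z_0\leq0$, the integral \eqref{eq:zeta} converges for real $z$ slightly larger than $z_0$ and continues meromorphically to ${\rm Re}\,z>z_0$. Let $R(\zeta)=(\lambda,\theta)$. If $\lambda=\infty$, there are no poles. Otherwise $\lambda$ is the smallest pole, and its order is $\theta$.
\end{lem}
\begin{proof}
The integral over $\{F>1\}$ converges and is holomorphic for ${\rm Re}\,z>z_0$, so we may discard it and assume $F\leq1$. The integral is then holomorphic for ${\rm Re}\,z<\lambda$. Suppose $\lambda$ is finite and is not a pole. Then the Taylor series at a real point $y$ slightly below $\lambda$ converges at some $z>\lambda$. Its terms are non-negative, and monotone convergence gives
$$
\infty>\sum_{n\geq0}\frac{(z-y)^n}{n!}\int_X(-\log F)^nF^{-y}|\varphi|\,d\omega=\int_XF^{-z}|\varphi|\,d\omega ,
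$$
contrary to the definition of $\lambda$. So $\lambda$ is a pole. It is positive because the integral is bounded for $z\leq0$. If its order is $j$, then $\zeta(z)\asymp(\lambda-z)^{-j}$ as $z\uparrow\lambda$, and hence $\theta=j$.
\end{proof}

From now on, $\RLCT_X(F;\varphi)$ denotes $R(\zeta_X(\,\cdot\,;F,\varphi))$. By Lemma~\ref{lem:landau}, this extends the definition in the introduction.

\begin{cor}\label{cor:equiv}
If $F\asymp G$ and $|\varphi|\asymp|\psi|$ on $X$, then $\RLCT_X(F;\varphi)=\RLCT_X(G;\psi)$.
\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:rules}(a) in both directions.
\end{proof}

In particular, the threshold of an ideal does not depend on its generators. Indeed, two generating sets $f$ and $g$ are linear combinations of each other with coefficients bounded on $\Omega$, so $|f|\asymp|g|$.

\section{Thresholds of Fiber Ideals}\label{sec:rlct}

In this section we localize the threshold and deduce Theorem~\ref{thm:fiber}. The arguments need only continuity of the functions and compactness of $\Omega$, so boundary points require no special treatment.

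\begin{prop}\label{prop:local}
Let $F:\Omega\to[0,\infty]$ be continuous with zero set $\cV\neq\emptyset$. For any neighborhoods $\Omega_x$ in $\Omega$ of the points $x\in\cV$,
$$
\RLCT_\Omega(F;\varphi)=\min_{x\in\cV}\,\RLCT_{\Omega_x}(F;\varphi).
$$
\end{prop}
\begin{proof}
Choose a finite set $S\subset\cV$ such that the interiors in $\Omega$ of the $\Omega_y$, $y\in S$, cover $\cV$. On the compact complement $Y$ of these interiors, $F$ has a positive lower bound, so $\zeta_Y(z)$ is finite for all $z>0$. For every $x\in\cV$,
$$
\zeta_{\Omega_x}\ \leq\ \zeta_\Omega\ \leq\ \zeta_Y+\sum_{y\in S}\zeta_{\Omega_y}.
$$
Lemma~\ref{lem:rules} gives $R(\zeta_{\Omega_x})\geq R(\zeta_\Omega)\geq\min_{y\in S}R(\zeta_{\Omega_y})$. So the minimum over $\cV$ is attained in $S$ and equals $R(\zeta_\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fiber}]
Since $\Omega$ is compact, $|\varphi|\asymp|\varphi_a|$. Also, replacing $|f|^2$ by $|f|$ replaces $z$ by $z/2$ in \eqref{eq:zeta}, which doubles $\lambda$ and preserves $\theta$. Part (b) therefore follows from Corollary~\ref{cor:equiv}.

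For (a), put $f=p-q$ and $X=\{\omega\in\Omega:p(\omega)\geq q/2\}$. The functions $K$ and $|f|^2$ are continuous with values in $[0,\infty]$, and both have zero set $\cV$. The set $X$ is a neighborhood of every point of $\cV$, so by Proposition~\ref{prop:local} their thresholds over $\Omega$ may be computed over $X$.

On $X$, the ratios $t_i=p_i/q_i$ lie in a compact subinterval of $(0,\infty)$, where $t-1-\log t\asymp(t-1)^2$ by Taylor's theorem. As $\sum_iq_i(t_i-1)=0$, we get
$$
K=\sum_iq_i(t_i-1-\log t_i)\asymp\sum_iq_i(t_i-1)^2\asymp|f|^2\quad\text{on }X.
$$
Hence $(2\lambda,\theta)=\RLCT_\Omega(|f|;\varphi_a)$ by Corollary~\ref{cor:equiv}. Applying Proposition~\ref{prop:local} to $|f|$ and the given neighborhoods completes the proof.
\end{proof}

\section{Newton Polyhedra and Dominant Monomials}\label{sec:newton}

We now compare an ideal with its largest monomial, and then integrate that monomial. Let $I=\langle f_1,\ldots,f_r\rangle$ be as in Theorem~\ref{thm:newton}, and expand the vector $f=(f_1,\ldots,f_r)$ at the origin as $\sum_\alpha c_\alpha\omega^\alpha$ with $c_\alpha\in\R^r$. Let $A$ be the set of coordinatewise minimal exponents among those with $c_\alpha\neq0$. It is finite by Dickson's lemma. The \emph{Newton polyhedron}, that is, the convex hull of all exponents occurring in elements of $I$, is
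$$
\cP={\rm conv}(A)+\R^d_{\geq0}.
$$
The \emph{$\tau$-distance} $l_\tau$ is the least $l\geq0$ with $l(\tau+\one)\in\cP$. Its \emph{multiplicity} $\theta_\tau$ is the codimension of the smallest face containing $l_\tau(\tau+\one)$.

The compact faces $\gamma$ of $\cP$ are the sets on which a linear form with strictly positive coefficients is minimized. Put $f_\gamma=\sum_{\alpha\in\gamma}c_\alpha\omega^\alpha$. The ideal $I$ is \emph{sos-nondegenerate} if, for every compact face $\gamma$, the vector $f_\gamma$ has no zero in $(\R^*)^d$. Lin phrases this condition through the face polynomials of all elements of $I$, or through the singular zeros of the face polynomials of $|f|^2$. These versions agree with ours, since taking terms of lowest weight gives $(\sum_ig_if_i)_\gamma=\sum_ig_i(0)f_{i\gamma}$ and $(|f|^2)_{2\gamma}=|f_\gamma|^2$.

Assign each exponent of $f$ to one element of $A$ below it. Grouping terms accordingly, as in \cite[Lemma 4.1]{Lin}, we obtain near the origin
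\begin{equation}\label{eq:group}
f(\omega)=\sum_{\alpha\in A}\omega^\alpha h_\alpha(\omega),\qquad h_\alpha(0)=c_\alpha,
\end{equation}
where the series $h_\alpha$ converge because that of $f$ converges absolutely. Define
$$
m(\omega)=\max_{\alpha\in A}|\omega^\alpha| .
$$

Our first lemma is a local form of the Mikhailov--Gindikin inequality \cite{M,Gin}; see \cite{Sa} for its complex counterpart. The proof is modeled on the description of limit points of a torus orbit by faces \cite{Fu}. A similar passage from comparable monomials to a point of the torus appears in \cite[Proposition 4.1]{Gil}.

\begin{lem}\label{lem:compare}
Near the origin, $|f|\leq Cm$ for some constant $C$. If $I$ is sos-nondegenerate, then $|f|\asymp m$ near the origin.
\end{lem}
\begin{proof}
The upper bound is immediate from \eqref{eq:group}. If the lower bound fails, there are points $x_n\to0$ with $|f(x_n)|<m(x_n)/n$. This inequality is an open condition, so we may take $x_n\in(\R^*)^d$. After passing to a subsequence,
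\begin{itemize}
\item $x_n=\sigma e^{-u_n}$ for a fixed sign vector $\sigma$, and every coordinate of $u_n$ tends to $+\infty$;
\item $m(x_n)=|x_n^\beta|$ for a fixed $\beta\in A$;
\item for each $\alpha\in A$, the non-negative numbers $\langle\alpha-\beta,u_n\rangle$ have a limit in $[0,\infty]$.
\end{itemize}
Let $B\subset A$ be the set of $\alpha$ for which this limit is finite. Write $u_n=v_n+w_n$, where $v_n$ is the orthogonal projection of $u_n$ onto the span of $B-\beta$. The inner products of $v_n$ with the spanning vectors converge, so $v_n$ converges to some $v$.

It follows that, for large $n$, the vector $w_n$ has positive coordinates, and $\langle\alpha-\beta,w_n\rangle$ is zero for $\alpha\in B$ and positive for $\alpha\in A\setminus B$. Such a $w_n$ defines a compact face $\gamma$ with $\gamma\cap A=B$. No non-minimal exponent of $f$ lies on $\gamma$, because $w_n$ is positive. Thus $f_\gamma=\sum_{\alpha\in B}c_\alpha\omega^\alpha$.

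Put $\xi=\sigma e^{-v}\in(\R^*)^d$. Then $x_n^{\alpha-\beta}$ tends to $\xi^{\alpha-\beta}$ for $\alpha\in B$, and to $0$ for $\alpha\in A\setminus B$. By \eqref{eq:group},
$$
0=\lim_{n\to\infty}x_n^{-\beta}f(x_n)=\sum_{\alpha\in B}c_\alpha\xi^{\alpha-\beta}=\xi^{-\beta}f_\gamma(\xi),
$$
so $I$ is not sos-nondegenerate.
\end{proof}

In logarithmic coordinates, a ball inside a Newton polytope forces exponential decay of a Mellin integrand. This is how convergence is proved in \cite{NP}; see also \cite{Bo}. We use a ball inside a face. The integrand then decays uniformly along the face, and each normal direction contributes one to the order of the pole.

\begin{lem}\label{lem:monomial}
If $l_\tau>0$, then $\RLCT_X(m;\omega^\tau)=(1/l_\tau,\theta_\tau)$ for every neighborhood $X\subset[-1,1]^d$ of the origin.
\end{lem}
\begin{proof}
Write $l=l_\tau$, $\theta=\theta_\tau$, $b=\tau+\one$ and $a=lb$. The point $a$ lies on the boundary of $\cP$, so $\theta\geq1$. It therefore suffices to prove that
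$$
\zeta(z):=\zeta_X(z;m,\omega^\tau)\asymp\varepsilon^{-\theta}\qquad\text{for }z=(1-\varepsilon)/l,\quad0<\varepsilon\leq\tfrac12 .
$$
The integrand is even in each variable. On the positive orthant, the substitution $\omega=e^{-u}$ gives
$$
m(\omega)^{-z}\omega^\tau\,d\omega=e^{-zg(u)-\varepsilon\langle b,u\rangle}\,du,\qquad g(u)=\max_{\alpha\in A}\,\langle a-\alpha,u\rangle .
$$
Let $\gamma$ be the face, possibly unbounded, that has $a$ in its relative interior. Let $L$ be the span of $\gamma-a$, so that $\dim L^\perp=\theta$. If $L=0$, integration over $L$ means evaluation at $0$.

\emph{Upper bound.} Write $u\geq0$ as $v+w$ with $v\in L$ and $w\in L^\perp$. Since $u\geq0$, the maximum defining $g(u)$ is unchanged if $\alpha$ ranges over all of $\cP$. The face $\gamma$ contains a ball in $a+L$ with center $a$ and some radius $\delta>0$, so $g(u)\geq\delta|v|$. Also $\langle b,u\rangle\geq|u|\geq|w|$, because $b\geq\one$. Hence
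$$
\zeta(z)\leq2^d\int_Le^{-\delta|v|/(2l)}\,dv\int_{L^\perp}e^{-\varepsilon|w|}\,dw=C\varepsilon^{-\theta}.
$$

\emph{Lower bound.} Let $N\subset\R^d_{\geq0}$ be the cone generated by the inner normals of the facets of $\cP$ through $a$. The hyperplanes of these facets intersect in $a+L$, so $N$ is a full-dimensional cone in $L^\perp$. Fix $u_0$ so large that $e^{-u}\in X$ whenever $u\geq u_0-\one$, and integrate only over the points
$$
u=u_0+v+w,\qquad v\in L,\quad|v|\leq1,\quad w\in N.
$$
For $w\in N$ and $\alpha\in A$ we have $\langle a-\alpha,w\rangle\leq0$. So $g(u)\leq g(u_0+v)$, which is bounded, as is $\langle b,u_0+v\rangle$. Hence, for some $c,c'>0$,
\[
\zeta(z)\geq c\int_Ne^{-\varepsilon\langle b,w\rangle}\,dw=c'\varepsilon^{-\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
If $l_\tau=0$, then $f(0)\neq0$ and both thresholds are infinite. Otherwise, let $\Omega_0$ lie in a cube about $0$, inside $[-1,1]^d$, on which the bounds of Lemma~\ref{lem:compare} hold. The nonzero analytic map $f$ vanishes only on a null subset of this cube, so $m^{-z}\leq C^z|f|^{-z}$ almost everywhere for $z>0$. Lemmas~\ref{lem:rules}(a) and~\ref{lem:monomial} give
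$$
\RLCT_{\Omega_0}(I;\omega^\tau)\leq\RLCT_{\Omega_0}(m;\omega^\tau)=(1/l_\tau,\theta_\tau).
$$
If $I$ is sos-nondegenerate, then $|f|\asymp m$, and equality holds by Corollary~\ref{cor:equiv}. Finally, if the $f_i$ are monomials, then each $f_\gamma$ has a nonzero monomial among its entries, so $I$ is sos-nondegenerate.
\end{proof}

\section{Application to a Mixture Model}\label{sec:app}

We close with the example of \cite[\S5]{Lin}. It is the model of $3\times3$ probability matrices
$$
p=t\,ab^\top+(1-t)\,a'b'^\top,\qquad t\in[0,1],\quad a,a',b,b'\in\Delta_2,
$$
with the uniform prior. Lin obtains its learning coefficients from a table of local thresholds at all parameter values. We do not reproduce that table, since the coefficients can be found without it. We use coordinates given by means and differences, which are familiar for such mixtures; compare \cite{RG}.

\begin{thm}[Lin {\cite[Theorem 5.1]{Lin}}]
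At a positive matrix $q$ in the model, $(\lambda,\theta)=(5/2,1)$ if $q$ has rank one, and $(\lambda,\theta)=(7/2,1)$ if $q$ has rank two.
\end{thm}
\begin{proof}
The change of variables
$$
r=ta+(1-t)a',\quad s=tb+(1-t)b',\quad u=a-a',\quad v=b-b'
$$
preserves volume and gives $p=rs^\top+t(1-t)uv^\top$. Here $r,s$ are the marginals of $p$. Let $r^*,s^*$ be those of $q$, and put $M=q-r^*s^{*\top}$. Drop one redundant coordinate of each vector, and the corresponding row and column of $M$. The fiber ideal is then generated by the entries of
$$
x=(r-r^*,s-s^*)\in\R^4\qquad\text{and}\qquad t(1-t)uv^\top-M\in\R^{2\times2}.
$$

Suppose $q$ has rank one, so $M=0$. The set where $0\leq t\leq1$ and $|x|,|u|,|v|\leq\rho$ contains $\Omega$ for large $\rho$. It lies in $\Omega$ for small $\rho$, since $q$ is positive. Dilating $(x,u,v)$ multiplies each generator by a constant, so all these sets have the same threshold, which is therefore the threshold over $\Omega$. By the symmetry $t\mapsto1-t$ we may restrict to $t\leq1/2$ and drop the factor $1-t$. By the symmetry $t\mapsto-t$ we may then allow $|t|\leq1/2$.

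Lemma~\ref{lem:monomial} now applies to the monomials $x_1,\ldots,x_4$ and $tu_iv_j$. Their Newton polyhedron has a facet on which the exponents of $x_1,\ldots,x_4,t$ sum to $1$. The point $\one/5$ is in its relative interior: give weight $1/5$ to the exponent of each $x_i$, weight $1/20$ to that of each $tu_iv_j$, and add $1/10$ in each $u$ and $v$ direction. The threshold is $(5,1)$.

Suppose $q$ has rank two, so $M\neq0$. After relabeling, $M_{11}\neq0$. Put $y=t(1-t)uv^\top$. Near any point of the fiber, $(t,u_1,x,y_{11},y_{12},y_{21})$ are analytic coordinates on $\R^9$, and $y_{22}=y_{12}y_{21}/y_{11}$. So, after a translation, the ideal is locally generated by seven coordinates. By Corollary~\ref{cor:equiv} and Theorem~\ref{thm:newton}, the local threshold is $(7,1)$ at interior points of $\Omega$. By Lemma~\ref{lem:rules}(a), it is at least $(7,1)$ at boundary points.

It remains to find an interior point of the fiber. The normalized rows of $q$ are collinear points in the interior of $\Delta_2$. Choose interior points $b,b'$ on their line with all three rows strictly between them. Each row of $q$ is then a positive combination of $b$ and $b'$, which gives positive $a,a'$ and $0<t<1$. Theorem~\ref{thm:fiber} now yields both values of $(\lambda,\theta)$.
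\end{proof}

\end{document}
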